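# The hierarchy of safe approximations for robust convex constraints: A proof by linear products

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas, den Hertog, Pauphilet, and Zhen approximate a robust convex constraint by a hierarchy of robust linear constraints whose uncertainty sets are defined through perspective functions. We give a shorter proof that these sets are convex and nested and that the approximations are safe. The assumptions are theirs: the constraint function is proper, closed, and convex, and both the uncertainty set and the domain of the conjugate are described by finitely many linear and closed convex inequalities. We write every constraint of the hierarchy as a family of linearized products of two linear inequalities. Convexity then holds because half-spaces are convex, and validity holds because a product of non-negative numbers is non-negative. The only result we import is the Fenchel–Moreau theorem.

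**Keywords** Robust optimization · Reformulation-Linearization-Technique · Perspective functions · Conjugate functions

**Mathematics Subject Classification** 90C25

## 1 Introduction

This paper concerns the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in\mathcal Z, \tag{1}$$

in which $h:\mathbb R^m\to(-\infty,+\infty]$ is proper, closed, and convex, $A(x)\in\mathbb R^{m\times L}$ and $b(x)\in\mathbb R^m$ depend affinely on $x$, and $\mathcal Z\subseteq\mathbb R^L$ is nonempty and convex. Checking (1) means maximizing a convex function, so one usually settles for a *safe approximation*, that is, a constraint that implies (1).

Bertsimas and Sim [4] give safe approximations for homogeneous $h$, and Roos et al. [9] obtain others from decision rules. Bertsimas, den Hertog, Pauphilet, and Zhen [3] place these in one hierarchy. They rewrite (1) as a robust linear constraint over a non-convex set $\Theta$. Their main result [3, Proposition 2] then supplies convex sets with $\Theta\subseteq\Theta_2\subseteq\Theta_1\subseteq\Theta_0$, provided that $\mathcal Z$ and the domain of the conjugate of $h$ are given by convex inequalities (Assumptions 1 and 2 below). Their proof follows the Reformulation-Perspectification-Technique (RPT) of Zhen et al. [13], developed further in [2]. It writes each variable as a quotient with a slack in the denominator, substitutes this quotient into five families of constraints, and invokes the convexity of perspective functions. Zero slacks are left to a limit argument.

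We prove the same result under the same assumptions, with none of these steps. All five families turn out to consist of inequalities of the single form $\alpha^\top M\beta\ge0$, where $M$ is a matrix holding the variables. On $\Theta$, the left-hand side factors into two non-negative numbers.

The ideas behind this argument are not ours. Linearizing products of linear inequalities is the Reformulation-Linearization-Technique (RLT) of Sherali and Adams [10]. They extend it to semi-infinite and convex programs with discrete variables in [11]; see also Stubbs and Mehrotra [12] for perspectives in 0–1 convex programming. The matrix form is due to Lovász and Schrijver [7], and Kojima and Tunçel [5] carry it over to continuous problems with infinitely many inequalities. In two-stage robust linear optimization, linearized products are used by Ardestani-Jaafari and Delage [1], and Leclère [6] expresses them through tensor products of cones. Our contribution is to identify the sets of [3] exactly as sets of this classical kind, which leaves a one-line verification.

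Sect. 2 contains the statement and its proof. Sect. 3 recovers two special cases from [3] and compares the argument with earlier ones. Sect. 4 concludes.

### 1.1 Examples

Two examples show how a perspective constraint becomes a family of linear inequalities. They are not needed in the proof.

**Quadratic optimization** For $h(u)=\|u\|_2^2$ and $t>0$, the constraint $\|y\|_2^2/(4t)\le\eta$ says that

$$t\,h(u)-u^\top y+\eta\ge0,\qquad\forall u\in\mathbb R^m.$$

These inequalities still make sense at $t=0$, where they give $y=0$ and $\eta\ge0$.

**Geometric optimization** For $h(u)=\log\sum_i e^{u_i}$ and $t>0$, the same family says that $y\ge0$, $\sum_i y_i=t$, and $\sum_i y_i\log(y_i/t)\le\eta$. The domain of the conjugate is the unit simplex. The two inequalities that express $\sum_i w_i=1$ have zero slack everywhere on it, so zero denominators occur even in this standard case.

### 1.2 Notations

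We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th unit vector. A tuple such as $(t,y,\eta)$ is a column vector. For a matrix $D$, the vector $D_k=D^\top e_k$ is its $k$th row, written as a column.

Let $\varphi$ be proper, closed, and convex, with conjugate $\varphi^*(u)=\sup_y\{u^\top y-\varphi(y)\}$. The Fenchel–Moreau theorem [8, Theorem 12.2] states that $\varphi^*$ is proper, closed, and convex, and that $\varphi^{**}=\varphi$. As in [3], the recession function is $\varphi_\infty(y)=\sup_{u\in\operatorname{dom}\varphi^*}u^\top y$. The perspective is $\widehat\varphi(y,t)=t\varphi(y/t)$ for $t>0$, and $\widehat\varphi(y,0)=\varphi_\infty(y)$. Hence,

$$\widehat\varphi(y,t)=\sup_{u\in\operatorname{dom}\varphi^*}\{u^\top y-t\varphi^*(u)\},\qquad t\ge0. \tag{2}$$

For $t>0$ this is $\varphi=\varphi^{**}$ at the point $y/t$, multiplied by $t$. For $t=0$ it is the definition.

## 2 The linear-product approach

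The argument has two steps:

- **Step 1.** Replace (1) by a robust linear constraint over $\Theta$.
- **Step 2.** Read the constraints of the hierarchy as products of linear inequalities.

Step 1 is that of [3, Proposition 1], and we include its proof for completeness. The simplification lies in Step 2.

### 2.1 Step 1: Passing to a bilinear problem

Collect the variables in $\xi=(w,w_0,z,V,v_0)\in\mathbb R^m\times\mathbb R\times\mathbb R^L\times\mathbb R^{m\times L}\times\mathbb R^L$, and define

$$\begin{aligned}
\psi_x(\xi)&=\operatorname{Tr}(A(x)^\top V)+b(x)^\top w-w_0,\\
\Theta_0&=\{\xi\mid z\in\mathcal Z,\ w\in\operatorname{dom}h^*,\ h^*(w)\le w_0\},\\
\Theta&=\{\xi\in\Theta_0\mid V=wz^\top,\ v_0=w_0z\}.
\end{aligned}$$

**Proposition 1** (Worst-Case Value) *For every $x$,*

$$\sup_{z\in\mathcal Z}h(A(x)z+b(x))=\sup_{\xi\in\Theta}\psi_x(\xi).$$

*Proof* On $\Theta$, we have $\psi_x(\xi)=w^\top(A(x)z+b(x))-w_0$. For fixed $z$, the supremum of this expression subject to $h^*(w)\le w_0$ is $h^{**}(A(x)z+b(x))$, and $h^{**}=h$. □

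### 2.2 Step 2: The hierarchy as a system of products

We adopt the two assumptions of [3].

**Assumption 1** $\mathcal Z=\{z\mid Dz\le d,\ c_k(z)\le0,\ k\in[K_1]\}$, with $D\in\mathbb R^{K_0\times L}$ and each $c_k$ proper, closed, and convex.

**Assumption 2** $\operatorname{dom}h^*=\{w\mid Fw\le f,\ g_j(w)\le0,\ j\in[J_1]\}$, with $F\in\mathbb R^{J_0\times m}$ and each $g_j$ proper, closed, and convex.

To state the perspective constraints compactly, let

$$\begin{aligned}
\mathcal P&=\{(t,y,\eta)\mid t\ge0,\ Fy\le tf,\ \widehat{g_j}(y,t)\le0\ \ \forall j\in[J_1],\ \widehat{h^*}(y,t)\le\eta\},\\
\mathcal Q&=\{(t,y)\mid t\ge0,\ Dy\le td,\ \widehat{c_k}(y,t)\le0\ \ \forall k\in[K_1]\}.
\end{aligned}$$

For $t>0$, these definitions read

$$\begin{aligned}
(t,y,\eta)\in\mathcal P&\iff y/t\in\operatorname{dom}h^*\ \text{ and }\ h^*(y/t)\le\eta/t,\\
(t,y)\in\mathcal Q&\iff y/t\in\mathcal Z.
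\end{aligned}\tag{3}$$

The next two levels of the hierarchy are

$$\begin{aligned}
\Theta_1&=\{\xi\in\Theta_0\mid (d_k-D_k^\top z,\ \ d_kw-VD_k,\ \ d_kw_0-D_k^\top v_0)\in\mathcal P,\ k\in[K_0]\},\\
\Theta_2&=\{\xi\in\Theta_1\mid (f_j-F_j^\top w,\ \ f_jz-V^\top F_j)\in\mathcal Q,\ j\in[J_0]\}.
\end{aligned}$$

Written out, the conditions in $\Theta_1$ are [3, Eqs. (5)–(7)], and those in $\Theta_2$ are [3, Eqs. (8)–(9)]. The term printed there as $FVe_j$ must be read as $V^\top F_j$ for the dimensions to agree.

**Theorem 1** (Hierarchy of Convex Relaxations) *Let Assumptions 1 and 2 hold. Each membership in $\mathcal P$ or $\mathcal Q$ above is a closed convex constraint on $\xi$ that holds throughout $\Theta$. The sets $\Theta_0,\Theta_1,\Theta_2$ are closed and convex, and*

$$\Theta\subseteq\Theta_2\subseteq\Theta_1\subseteq\Theta_0 .$$

*In particular, for $\xi\in\Theta$, $k\in[K_0]$, and $j\in[J_0]$,*

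$$\text{a) }\ \frac{d_kw-VD_k}{d_k-D_k^\top z}\in\operatorname{dom}h^*,\qquad\quad \text{b) }\ \frac{f_jz-V^\top F_j}{f_j-F_j^\top w}\in\mathcal Z,$$

*whenever the respective denominator is nonzero. For $i=0,1,2$, the constraint $\sup_{\xi\in\Theta_i}\psi_x(\xi)\le0$ is a safe approximation of (1).*

*Proof* By (2), every inequality that defines $\mathcal P$ or $\mathcal Q$ is a family of homogeneous linear inequalities. Collecting their coefficient vectors in two sets $\mathcal A$ and $\mathcal B$, we have

$$\mathcal P=\{p\mid\alpha^\top p\ge0\ \ \forall\alpha\in\mathcal A\},\qquad \mathcal Q=\{q\mid\beta^\top q\ge0\ \ \forall\beta\in\mathcal B\}. \tag{4}$$

Explicitly:

- $\mathcal A$ consists of $\alpha_0=(1,0,0)$, the vectors $\alpha_j=(f_j,-F_j,0)$, the vectors $(g_j^*(u),-u,0)$ with $u\in\operatorname{dom}g_j^*$, and the vectors $(h(u),-u,1)$ with $u\in\operatorname{dom}h$.
- $\mathcal B$ consists of $\beta_0=(1,0)$, the vectors $\beta_k=(d_k,-D_k)$, and the vectors $(c_k^*(u),-u)$ with $u\in\operatorname{dom}c_k^*$.

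Arrange the variables in the matrix

$$M=\begin{pmatrix}1&z^\top\\ w&V\\ w_0&v_0^\top\end{pmatrix}.$$

By (3) with $t=1$, the set $\Theta_0$ is defined by $M\beta_0\in\mathcal P$ and $M^\top\alpha_0\in\mathcal Q$. The vectors in the definitions of $\Theta_1$ and $\Theta_2$ are $M\beta_k$ and $M^\top\alpha_j$. By (4), each of these conditions is therefore a family of inequalities

$$\alpha^\top M\beta\ge0,\qquad\text{with }\alpha\in\mathcal A,\ \beta\in\mathcal B. \tag{5}$$

Each inequality (5) is affine in $\xi$, so the conditions and the three sets are closed and convex.

If $\xi\in\Theta$, then $M=pq^\top$ with $p=(1,w,w_0)\in\mathcal P$ and $q=(1,z)\in\mathcal Q$. Hence, for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$,

$$\alpha^\top M\beta=(\alpha^\top p)(\beta^\top q)\ge0. \tag{6}$$

Thus $\Theta\subseteq\Theta_2$, and the other inclusions hold by definition. Statements a) and b) now follow from (3), and safety follows from Proposition 1. □

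Table 1 records which products make up each level.

**Table 1** Pairs $(\alpha,\beta)$ for which (5) is imposed

| Set | Pairs added at this level |
|---|---|
| $\Theta_0$ | $\mathcal A\times\{\beta_0\}$ and $\{\alpha_0\}\times\mathcal B$ |
| $\Theta_1$ | $\mathcal A\times\{\beta_1,\dots,\beta_{K_0}\}$ |
| $\Theta_2$ | $\{\alpha_1,\dots,\alpha_{J_0}\}\times\mathcal B$ |

**Remark 1** The statement of [3, Proposition 2] displays only the membership a) in the definition of $\Theta_1$. Its proof and applications also impose the inequality involving $\widehat{h^*}$, as we do. Our proof covers both readings: omitting that inequality only deletes the pairs $((h(u),-u,1),\beta_k)$ with $k\ge1$.

**Remark 2** A further level $\Theta_3$ is obtained in [3] by adding to $\Theta_2$ convex inequalities that are valid on $\Theta$. By Theorem 1, any such set is convex and lies between $\Theta$ and $\Theta_2$. By (6), any further pairs from $\mathcal A\times\mathcal B$ give inequalities of this kind, although the resulting set need not be tractable.

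## 3 Relation to earlier results

We first recover two special cases treated in [3], under Assumptions 1 and 2. We then compare the proofs.

### 3.1 Case of non-negative uncertain parameters

The following is [3, Corollary 1], which links the hierarchy to [4, 9]. There, $\mathcal Z$ is bounded and full dimensional, and the proof introduces multipliers and exchanges a supremum with an infimum. The matrix form makes this unnecessary. We use the convention $0\cdot(+\infty)=0$.

**Corollary 1** *Suppose that $D=-I$, $d=0$, and $\mathcal Z$ contains a vector with all entries positive. Then $\sup_{\xi\in\Theta_1}\psi_x(\xi)\le0$ if and only if*

$$h(b(x))+\sum_{\ell\in[L]}z_\ell\,h_\infty(A(x)e_\ell)\le0,\qquad\forall z\in\mathcal Z.$$

*Proof* Here $\beta_\ell=(0,e_\ell)$, so $\xi\in\Theta_1$ exactly when $z\in\mathcal Z$ and every column of $M$ lies in $\mathcal P$. With $a_\ell=A(x)e_\ell$, we have

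$$\psi_x(\xi)=(b(x)^\top w-w_0)+\sum_{\ell\in[L]} a_\ell^\top Ve_\ell .$$

For fixed $z$, we can thus maximize column by column. By (3), the first column contributes $h(b(x))$, and a column with $z_\ell>0$ contributes $z_\ell h_\infty(a_\ell)$. If some $h_\infty(a_\ell)$ is infinite, then both constraints fail at a positive $z$.

Otherwise, it remains to show that a column with $z_\ell=0$ contributes $0$. The zero column is feasible. Let $(0,y,\eta)\in\mathcal P$, and pick any $(1,\bar w,\bar w_0)\in\mathcal P$. By (4), $\mathcal P$ is a convex cone, so (3) gives $\bar w+\lambda y\in\operatorname{dom}h^*$ for all $\lambda\ge0$. Hence $a_\ell^\top(\bar w+\lambda y)\le h_\infty(a_\ell)<\infty$ for all $\lambda\ge0$, which forces $a_\ell^\top y\le0$. □

### 3.2 Case of a polyhedral uncertainty set

If $K_1=0$, then $\mathcal B=\{\beta_0,\dots,\beta_{K_0}\}$. By Table 1, $\Theta_1$ already uses every pair in $\mathcal A\times\mathcal B$, so $\Theta_1=\Theta_2$. For general $K_1$, the pairs $(\alpha_j,\beta_k)$ appear at both levels, which is why $\Theta_2$ needs no new linear-by-linear constraints. Both facts are noted in [3, Sect. 2.5].

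### 3.3 Comparison with earlier proofs

The proof in [3] treats a) and b) separately. Within them, it derives the linear, nonlinear, and epigraph constraints one at a time, and zero slacks require an additional argument. In our proof, the single inequality (6) covers all of these, and a zero slack is just a zero factor. The passage to linear inequalities needs only (2), which comes from the theorem already used in Step 1.

The closest argument is the rank-one argument for cones of matrices in [5, 7]. Leclère [6, Sect. 3.1] uses it to show that the minimal tensor product of two perspective cones lies in the maximal one, for a polyhedral dual set and a compact uncertainty set. Inequality (6) is the same observation. To deduce Theorem 1 in that language, one would also have to identify the closed conic hulls of $\mathcal Z$ and of the epigraph of $h^*$ with the explicit systems $\mathcal Q$ and $\mathcal P$, including their points with $t=0$. Working directly with the coefficient vectors in (4) avoids conic hulls, closures, and dual cones.

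## 4 Conclusion

Under Assumptions 1 and 2, the sets $\Theta_0$, $\Theta_1$, and $\Theta_2$ are RLT relaxations of a bilinear problem with possibly infinitely many linear constraints. The main result of [3] follows from this description and the factorization (6). Perspective functions remain the way to write these relaxations with finitely many constraints, while their convexity and validity can be checked one linear inequality at a time.
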